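# Implicit Bias of Gradient Descent for Non-Homogeneous Deep Networks Beyond Finite Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai et al. (2025) showed that, on a finite dataset, gradient flow on a definable near-homogeneous network improves a normalized margin and converges in direction. Under a smoothness condition, the limit is a KKT direction of a margin maximization problem. We prove these three statements for the exponential risk of a *data distribution*, with finite datasets as a special case. For example, the distribution may have any Hölder density bounded away from zero on a bounded semialgebraic set. The network may contain ReLU or GELU units, biases and residual connections. Such a risk need not be definable in any o-minimal structure, so the existing theory of directional convergence does not apply. Our main tool is a Kurdyka–Łojasiewicz inequality at infinity for Laplace-type integrals, obtained by sorting the integrand along each coordinate. For smooth networks, the results extend to gradient descent and one-pass stochastic gradient descent with any constant stepsize. We also prove the gradient alignment left open by Cai et al., and we determine the leading constant of the risk.

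## 1 Introduction

A deep network can usually fit its data in many ways, and the training algorithm decides which fit is returned. For classification with the exponential loss, this *implicit bias* is described by margin maximization. Lyu and Li (2020) and Ji and Telgarsky (2020) developed the theory for homogeneous networks. Cai et al. (2025) extended it to near-homogeneous networks, for both gradient flow (GF) and gradient descent (GD).

These theorems use the finiteness of the dataset twice. They start from a risk below $1/n$, where $n$ is the sample size. They also obtain directional convergence from the definability of the risk, which holds because the risk is a finite sum.

Both steps fail when the risk is an integral, as it is under continuous data augmentation or when every step uses fresh samples. Definability is lost even for a linear model with a Lipschitz density (Example 4.3). The conclusion itself can also fail: for a two-parameter quadratic network, there is a distribution on which GF has no limiting direction (Example 4.4).

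**Contributions.** We replace the finite dataset by a distribution satisfying a *mass condition* and a *tameness condition*. Once the risk falls below an explicit threshold, we prove the following for GF.

1. A modified margin is nondecreasing, and the risk decays at the same rate as for finite data.
2. The direction of the parameters traces a curve of finite length, and therefore converges.
3. The limit is a KKT direction of a margin problem with one constraint for each point in the support of the distribution.
4. Under a smoothness condition, the negative gradient aligns with the parameters, which gives the exact leading term of the risk.

Item 2 is the main result. For an empirical measure, items 1–3 recover the three GF theorems of Cai et al. with the same threshold. For smooth networks, all four items extend to GD and to stochastic gradient descent (SGD) with fresh samples.

The results also add to theirs on finite datasets. For i.i.d. samples from a regular distribution, the threshold can be chosen independently of $n$. Some non-definable networks are covered. Finally, alignment holds under the hypotheses of their KKT theorems, for both GF and GD.

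**Notation.** We write $\rho=\|\theta\|$ and $u=\theta/\rho$. For a vector $h$ attached to $\theta$, let $h_\parallel=\langle h,u\rangle$ and $h_\perp=h-h_\parallel u$. The Lebesgue measure of $S$ is $|S|$. The letter $C$ denotes positive constants that do not depend on $\theta$ or on time and may change between lines. We write $a\asymp b$ if $a/b$ stays between two positive constants, and $a\sim b$ if $a/b\to1$.

### 1.1 Related Works

**Homogeneous Networks.** Soudry et al. (2018) treated linear models. Lyu and Li (2020) introduced the monotone smoothed margin and proved that limit directions are KKT directions. Ji and Telgarsky (2020) proved directional convergence of GF, and alignment when gradients are locally Lipschitz. Schechtman and Schreuder (2025) characterized the limit points of nonsmooth SGD. All of these works use finite datasets.

**Non-homogeneous Networks.** The closest work is Cai et al. (2025). We take from it near-homogeneity, homogenization and the polynomial offset in the margin. Nacson et al. (2019), Kunin et al. (2023) and Katzhendler et al. (2026) study other non-homogeneous models on finite datasets.

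**Definable Potentials.** Do, Jentzen and Kuckuck (2026a,b) proved finite spherical length and non-oscillation for gradient trajectories of every definable $C^1$ potential. For GF on a definable $C^1$ network with a finite dataset, their results give directional convergence. In that case they can also be used to deduce alignment, and we claim no novelty for it. Their theorems require a definable risk.

**Risks Given by Integrals.** Integrals of globally subanalytic functions are definable (Comte et al., 2000), and Bolte et al. (2023) use results of this kind to study subgradient sampling. That route is unavailable here, because $e^{-f}$ is not globally subanalytic as the parameters diverge. To our knowledge, directional convergence has not previously been proved for general deep networks trained on a continuous distribution.

## 2 Preliminaries

**Data and Risk.** Let $\mu$ be a probability measure on $\mathbb R^d\times\{\pm1\}$ with compact support $\mathcal Z$. For $z=(x,y)$ and $\theta\in\mathbb R^D$, put $f_z(\theta)=yf(\theta;x)$. We assume that $f_z(\theta)$ is jointly continuous on $\mathcal Z\times\mathbb R^D$ and locally Lipschitz in $\theta$. Define

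$$
\mathcal L(\theta)=\int e^{-f_z(\theta)}\mu(dz),\qquad \alpha=-\log\mathcal L,\qquad m(\theta)=\min_{z\in\mathcal Z}f_z(\theta).
$$

Then $m\le\alpha$. The *Gibbs measure* is the probability measure $\pi_\theta(dz)=e^{\alpha(\theta)-f_z(\theta)}\mu(dz)$.

**Gradient Flow.** Let $\partial$ denote the Clarke subdifferential. An *arc* is a locally absolutely continuous curve. GF is any arc on $[0,\infty)$ such that $\dot\theta_t\in-\partial\mathcal L(\theta_t)$ for almost every $t$.

**Near-Homogeneity.** Let $M\ge1$ be an integer. Let $\mathsf p(x)=\sum_ip_ix^i$ and $\mathsf q$ be polynomials of degree at most $M$ with nonnegative coefficients.

**Definition 1** (Cai et al., 2025). A locally Lipschitz function $g$ is *near-$M$-homogeneous* with $(\mathsf p,\mathsf q)$ if, for all $\theta$ and all $h\in\partial g(\theta)$,

$$
|\langle h,\theta\rangle-Mg(\theta)|\le\mathsf p'(\rho),\qquad \|h\|\le\mathsf q'(\rho).
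$$

Their third condition, a growth bound on $g$, follows after increasing the constant term of $\mathsf q$. Definition 1 is equivalent to the pair of inequalities

$$
\Big|\frac{g(ru)}{r^M}-\frac{g(Ru)}{R^M}\Big|\le\int_r^R\frac{\mathsf p'(x)}{x^{M+1}}dx,\qquad |g(\theta)-g(\theta')|\le\mathsf q'(R)\|\theta-\theta'\|,\tag{1}
$$

for $\|u\|=1$, $0<r<R$ and $\|\theta\|,\|\theta'\|\le R$. To obtain (1), integrate along segments. For the converse, differentiate where $g$ is differentiable, then take limits and convex hulls.

Following Cai et al., set

$$
\mathsf p_a(x)=\sum_{i=1}^{M-1}\frac{(i+1)p_{i+1}}{M-i}x^i+\frac{p_1}{M-1/2},\qquad\text{so that}\qquad M\mathsf p_a-x\mathsf p_a'\ge\mathsf p'.\tag{2}
$$

By (1) and (2), the *homogenization* $g_{\mathsf H}(\theta)=\lim_{r\to\infty}g(r\theta)/r^M$ exists, is locally Lipschitz, and satisfies

$$
|g(\theta)-g_{\mathsf H}(\theta)|\le\mathsf p_a(\rho).\tag{3}
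$$

**O-minimal Structure.** "Definable" refers to a fixed o-minimal structure containing the exponential function. Appendix A lists the properties we use.

## 3 Implicit Bias of Gradient Flow

**Assumption 1** (Near-homogeneous network). The functions $f_z$, $z\in\mathcal Z$, are near-$M$-homogeneous with common polynomials $(\mathsf p,\mathsf q)$.

By (3), their homogenizations $f_{\mathsf H,z}(\theta)$ are jointly continuous. The function $m$ also satisfies (1), and its homogenization is $\gamma_{\mathsf H}=\min_zf_{\mathsf H,z}$.

The next assumption asks that the worst classified points carry at least polynomially small mass.

**Assumption 2** (Mass condition). There are $n_0\ge1$ and $\kappa\ge0$ such that, for all $\theta$,

$$
\alpha(\theta)\le m(\theta)+H(\rho),\qquad H(\rho):=\log n_0+\kappa\log(1+\rho).
$$

**Assumption 3** (Tameness condition). One of the following holds.

- **(T1)** The measure $\mu$ is the law of $T(\omega)$ for a map $T:\Omega\to\mathcal Z$, where $\Omega\subset\mathbb R^k$ is bounded and definable. The variable $\omega$ has a density $\varphi$ on $\Omega$ that is Hölder continuous and bounded away from zero. The function $F(\theta,\omega)=f_{T(\omega)}(\theta)$ is definable.
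- **(T2)** Every $f_z$ is twice differentiable. There are a definable near-$M$-homogeneous function $g$ and constants $A,a,b$, with $0<a<M$ and $a+b<2M-2$, such that for all $\theta$ and $z$,
$$
|m(\theta)-g(\theta)|\le A(1+\rho)^a,\qquad\|\nabla^2f_z(\theta)\|\le A(1+\rho)^b.
$$

In (T1), the network may be nonsmooth, $T$ may be discontinuous, and $\varphi$ need not be definable. In (T2), no density is required and the network need not be definable.

An empirical measure on $n$ points satisfies Assumption 2 with $(n_0,\kappa)=(n,0)$. If the network is definable, it also satisfies (T1), with a step function $T$.

**Normalized and Modified Margins.** Put $P(\rho)=\mathsf p_a(\rho)+H(\rho)+\kappa/M$, and define

$$
\gamma(\theta)=\frac{m(\theta)}{\rho^M},\qquad\tilde\gamma(\theta)=\frac{\alpha(\theta)-P(\rho)}{\rho^M}.
$$

Assumption 2 gives

$$
\tilde\gamma\le\gamma\le\tilde\gamma+P(\rho)/\rho^M.\tag{4}
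$$

**Assumption 4** (Strong separability condition). For some time $s$, $\mathcal L(\theta_s)<e^{-P(\rho_s)}$.

For $(n_0,\kappa)=(n,0)$, this is the condition of Cai et al. By (3), it holds at $\theta_s=ru$ whenever $\gamma_{\mathsf H}(u)>0$ and $r$ is large. It is also necessary for the next theorem: by (4), it is met by every diverging trajectory with a positive limiting normalized margin.

**Margin Improvement.**

**Theorem 3.1** (Risk convergence and margin improvement). *Under Assumptions 1–4, $\tilde\gamma(\theta_t)$ is positive and nondecreasing for $t\ge s$. Both $\tilde\gamma(\theta_t)$ and $\gamma(\theta_t)$ converge to the same $\gamma_*\in(0,\infty)$. As $t\to\infty$,*

$$
\mathcal L(\theta_t)\asymp\frac1{t(\log t)^{2-2/M}},\qquad\rho_t\asymp(\log t)^{1/M}.
$$

**Directional Convergence.** The following theorem is our main result.

**Theorem 3.2** (Directional convergence). *Under Assumptions 1–4, the curve $(u_t)_{t\ge s}$ has finite length. Hence $u_*=\lim_tu_t$ exists, and $\gamma_{\mathsf H}(u_*)=\gamma_*$.*

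**KKT Convergence.** The margin maximization problem is now semi-infinite:

$$
\text{minimize }\|\theta\|^2\quad\text{subject to}\quad f_{\mathsf H,z}(\theta)\ge1\ \text{ for all }z\in\mathcal Z.\tag{P}
$$

Let $\partial_{\mathsf H}f_z(\theta)$ be the set of limits of $h_j/r_j^{M-1}$, where $h_j\in\partial f_{z_j}(r_j\theta_j)$, $r_j\to\infty$, $\theta_j\to\theta$ and $z_j\to z$ in $\mathcal Z$.

**Assumption 5** (Weak-homogeneous gradient). Every $f_z$ is $C^1$. As $r\to\infty$, $\nabla f_z(ru)/r^{M-1}$ converges to a continuous function of $(z,u)$, uniformly over $z\in\mathcal Z$ and unit vectors $u$.

For finite data, this is the corresponding assumption of Cai et al. It implies that $\partial_{\mathsf H}f_z(\theta)=\{\nabla f_{\mathsf H,z}(\theta)\}$ for $\theta\ne0$.

**Theorem 3.3** (KKT convergence). *Under Assumptions 1–4, $\hat\theta=\gamma_*^{-1/M}u_*$ is feasible for (P). There are $z_0,\dots,z_D\in\mathcal Z$ and $\lambda_0,\dots,\lambda_D\ge0$ such that*

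$$
f_{\mathsf H,z_j}(\hat\theta)=1\ \text{ for all }j,\qquad\hat\theta\in\sum_j\lambda_j\,\partial_{\mathsf H}f_{z_j}(\hat\theta).
$$

*Under Assumption 5, these are the classical KKT conditions of (P).*

Without Assumption 5, $\partial_{\mathsf H}f_z$ may contain vectors outside the Clarke subdifferential of $f_{\mathsf H,z}$. The conclusion is then a relaxed KKT condition.

**Gradient Alignment.**

**Theorem 3.4** (Alignment and exact rate). *Suppose that Assumptions 1–4 hold, together with one of the following:*

- *(a) every $f_z$ is twice differentiable, and $\|\nabla^2f_z(\theta)\|\le A(1+\rho)^{M-2}$ for all $\theta$ and $z$;*
- *(b) $\mathcal Z$ is finite and Assumption 5 holds.*

*Then*

$$
-\frac{\nabla\mathcal L(\theta_t)}{\|\nabla\mathcal L(\theta_t)\|}\to u_*,\qquad\mathcal L(\theta_t)\sim\frac1{M^2\gamma_*^{2/M}\,t(\log t)^{2-2/M}}.
$$

The four theorems are proved in Appendix C.

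## 4 Mass and Tameness Conditions

We now verify the two new conditions. Proofs are in Appendix D. Call $\mu$ *regular* if there are $c_0,d_0>0$ such that $\mu(B(z,r))\ge c_0r^{d_0}$ for all $z\in\mathcal Z$ and $r\in(0,1]$.

**Proposition 4.1** (Sufficient conditions).

1. *If $\mu$ is regular and $|f_z(\theta)-f_{z'}(\theta)|\le C(1+\rho)^M\|z-z'\|$ on $\mathcal Z$, then Assumption 2 holds with $\kappa=Md_0$.*
2. *If $\mu$ is as in (T1), with $\Omega$ and $T$ semialgebraic, then $\mu$ is regular.*
3. *With probability at least $1-\delta$, the empirical measure of $n$ independent draws from a regular measure is regular, with constants that depend on $\delta$ but not on $n$.*

For $L\ge2$, consider the network

$$
x^0=x,\qquad x^l=\sigma(W_lx^{l-1}+b_l)+S_lx^{l-1}\quad(1\le l<L),\qquad f=W_Lx^{L-1}+b_L.\tag{5}
$$

The weights $W_l$ and biases $b_l$ are trained. The fixed matrices $S_l$ represent residual connections.

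**Corollary 4.2** (Deep networks). *The network (5) satisfies Assumptions 1–3 with $M=L$ in each of the following cases.*

1. *The activation is ReLU, leaky ReLU, softplus, GELU or SiLU, and $\mu$ is as in part 2 of Proposition 4.1.*
2. *The activation is softplus, GELU or SiLU, and $\mu$ is any regular measure with semialgebraic support.*

*For the three smooth activations, $\|\nabla^2f_z\|\le C(1+\rho)^{2L-3}$.*

Case 1 includes a finite dataset augmented with uniform noise from a ball. It also includes data produced by a ReLU generator from a uniform latent variable on a cube.

Condition (T2) also covers some non-definable networks. For instance, on a finite dataset, $f=\sum_ja_j\sigma(w_j^\top x)$ with $\sigma(t)=t^2+\sin t$ satisfies it with $M=3$, $g=\gamma_{\mathsf H}$ and $a=b=1$.

**Example 4.3** (A non-definable risk). *Let $f_z(\theta)=(1+\omega)\theta$ with $\theta\in\mathbb R$, where $\omega\in(0,1)$ has density proportional to $2+\omega\sin\log\omega$. Assumptions 1–3 hold, but $\mathcal L$ is not definable in any o-minimal structure containing the exponential function.*

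**Example 4.4** (The mass condition cannot be dropped). *Let $f(\theta;x)=x_1\theta_1^2+x_2\theta_2^2$. There is a distribution satisfying Assumption 1 and (T2), with $\gamma\equiv1$, on which GF diverges in norm and has no limiting direction from any initialization with $\theta_1\theta_2\ne0$.*

## 5 Implicit Bias of Gradient Descent

Consider the iteration $\theta_{t+1}=\theta_t+\eta G_t$ with a constant stepsize $\eta>0$. For GD, $G_t=-\nabla\mathcal L(\theta_t)$. For SGD, $G_t$ is the average of $e^{-f_z(\theta_t)}\nabla f_z(\theta_t)$ over a batch of fresh independent samples from $\mu$. The batch size may be one.

**Theorem 5.1** (GD and SGD). *Suppose that Assumptions 1–3 hold, that every $f_z$ is twice differentiable, and that $\|\nabla^2f_z(\theta)\|\le A(1+\rho)^A$ for all $\theta$ and $z$. There is a constant $B$, independent of $\eta$, with the following property. Suppose that at some step $s$,*

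$$
\mathcal L(\theta_s)<\frac{e^{-\mathsf p_a(\rho_s)}}{B(1+\eta)(1+\rho_s)^B}.\tag{6}
$$

- *For GD, the conclusions of Theorems 3.1–3.3 hold, and those of Theorem 3.4 hold under (a) or (b). Here $t$ is replaced by $\eta t$ in the rates, $\tilde\gamma$ is formed with larger constants $(n_0,\kappa)$, and length means $\sum_t\|u_{t+1}-u_t\|$.*
- *For SGD, the same holds with probability at least $1-2\eta\mathcal L(\theta_s)$, conditionally on the past. Positivity, monotonicity and finite length are asserted along a subsequence of the iterates. All limits and rates hold along the full sequence.*

For $M\ge2$, the GD theorems of Cai et al. require Hessians of order $\rho^{M-2}$, which excludes a two-layer softplus network. Theorem 5.1 covers the smooth networks of Corollary 4.2.

Condition (6) has a polynomial factor that their GD threshold does not have. However, every trajectory covered by their theorems diverges with a positive limiting margin, so it meets (6) eventually. Alignment therefore holds under the hypotheses of their KKT theorem for GD.

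## 6 Conclusion

Margin improvement, directional convergence and the KKT characterization hold for near-homogeneous networks trained on a large class of distributions, although the risk need not be definable. Our results require compact support and a positive margin. We do not treat discrete-time training or alignment for nonsmooth networks.

## Appendix A: O-minimal Structure

We use the following standard facts. For (O1)–(O4), see van den Dries and Miller (1996).

- **(O1)** Sets described by first-order formulas in definable sets are definable, and definable sets are Borel. In particular, the Clarke subdifferentials of a definable family of locally Lipschitz functions form a definable family.
- **(O2)** The members of a definable family of subsets of $\mathbb R$ have a uniformly bounded number of components. Their lengths, being sums of differences of endpoints, therefore depend definably on the parameters.
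- **(O3)** A definable family of nonempty sets has a definable selection.
- **(O4)** A definable real function of $\varepsilon>0$ is $C^1$ and monotone near $0$. Hence a bounded definable curve $u(\varepsilon)$ has $\|u'\|$ integrable near $0$. Also $\varepsilon\|u'(\varepsilon)\|\to0$, since the limit exists and a positive limit would contradict integrability.
- **(O5)** If $g$ is definable and locally Lipschitz and $\theta_t$ is an arc, then for almost every $t$, $\frac d{dt}g(\theta_t)=\langle h,\dot\theta_t\rangle$ for all $h\in\partial g(\theta_t)$ (Davis et al., 2020, Theorem 5.8).
- **(O6)** Suppose that $g_\lambda(\theta)$ is integrable in $\lambda$, and that $g_\lambda$ is Lipschitz on a common neighborhood of $\theta$ with a constant integrable in $\lambda$. Then every subgradient of $\int g_\lambda$ at $\theta$ is the integral of a measurable selection of $\partial g_\lambda(\theta)$ (Clarke, 1990, Theorem 2.7.2).

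**Lemma A.1** (Subgradients of $\alpha$). *Under Assumptions 1–3, every $h\in\partial\alpha(\theta)$ has the form $\int h_z\,\pi_\theta(dz)$ with $h_z\in\partial f_z(\theta)$. Moreover,*

$$
m\le\int f_z\,d\pi_\theta\le\alpha,\qquad M(\alpha-H)-\mathsf p'\le\langle h,\theta\rangle\le M\alpha+\mathsf p'.\tag{7}
$$

*The chain rule in (O5) holds for $\alpha$.*

*Proof.* The representation follows from (O6). The quantity $\int(\alpha-f_z)d\pi_\theta$ is the relative entropy of $\pi_\theta$ with respect to $\mu$, so it is nonnegative. The rest of (7) follows from Assumptions 1 and 2.

Under (T2), $\alpha$ is $C^1$ and the chain rule is clear. Under (T1), consider the pairs $(t,\omega)$ at which $\langle\cdot,\dot\theta_t\rangle$ is not constant on $\partial_\theta F(\theta_t,\omega)$. This set is measurable by (O1), and it is null by (O5) and Fubini's theorem. By (O6), $\langle\cdot,\dot\theta_t\rangle$ is then constant on $\partial\alpha(\theta_t)$ for almost every $t$. The derivative of $\alpha(\theta_t)$ lies between the minimum and maximum of this linear function on $\partial\alpha(\theta_t)$, so it equals the constant. ∎

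The next lemma uses coordinatewise rearrangement, a classical operation (see Chernozhukov et al., 2009). It involves only one-dimensional lengths, and so it preserves definability.

**Lemma A.2** (Sorting). *There is an operator $\Phi\mapsto\Phi^*$ on definable functions $(0,1)^k\to\mathbb R\cup\{+\infty\}$ that are bounded below, with the following properties.*

1. *It maps definable families to definable families.*
2. *It preserves order and constants, and $(a\Phi+b)^*=a\Phi^*+b$ for $a>0$.*
3. *$\int e^{-\Phi^*}=\int e^{-\Phi}$.*
4. *$\beta_1\cdots\beta_k\,e^{-\Phi^*(\beta)}\le\int e^{-\Phi}$ for every $\beta\in(0,1)^k$.*

*Proof.* Define

$$
R_j\Phi(\beta)=\inf\big\{a\in\mathbb R:\ |\{t\in(0,1):\Phi(\beta_1,\dots,\beta_{j-1},t,\beta_{j+1},\dots,\beta_k)\le a\}|\ge\beta_j\big\},
$$

with $\inf\emptyset=+\infty$, and let $\Phi^*=R_k\cdots R_1\Phi$. Part 1 follows from (O2). On each line parallel to the $j$th axis, $R_j\Phi$ is the quantile function of $\Phi$. This gives part 2 and, with Fubini's theorem, part 3.

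The function $R_j\Phi$ is nondecreasing in $\beta_j$. If $\Phi$ is nondecreasing in another coordinate, then so is $R_j\Phi$, by order preservation on two parallel lines. Thus $\Phi^*$ is nondecreasing in every coordinate. Integrating $e^{-\Phi^*}$ over $\prod_j(0,\beta_j)$ gives part 4. ∎

We also need a definable substitute for volume. Call a subset of $\mathbb R^0$ *$\delta$-thick* if it is nonempty. Recursively, call a definable set $S\subset(0,1)^j$ *$\delta$-thick* if the first coordinates whose sections are $\delta$-thick form a set of length at least $\delta$.

**Lemma A.3** (Thickness). *In a definable family, $\delta$-thickness is a definable condition on $\delta$ and the parameters. If $S\subset(0,1)^j$ is $\delta$-thick, then $|S|\ge\delta^j$. Otherwise $|S|\le j\delta$.*

*Proof.* Use induction on $j$, with (O2) and Fubini's theorem. If $S$ is thick, its thick sections contribute at least $\delta\cdot\delta^{j-1}$. If it is not, its thick sections contribute at most $\delta$ and the others at most $(j-1)\delta$. ∎

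## Appendix B: Proof Overview

**Margin Improvement.** We follow the computation of Lyu and Li (2020) and Cai et al. (2025), with $H(\rho)$ in place of $\log n$. We allow a small error in the flow, so that the same proofs apply to GD and SGD.

**Convergence to the KKT Direction.** As in Kurdyka (1998), we seek a definable curve along which the spherical gradient is smallest. The gradient of $\alpha$ is an average of definable gradients, but it need not be definable itself. Moreover, the averaging measure concentrates on a small set that moves with $\theta$.

Sorting moves this set to a fixed corner of a cube, and logarithmic coordinates spread it out (Lemma C.2). Thickness turns the resulting estimate into a definable condition. A Fubini argument along the selected curve then gives a Kurdyka–Łojasiewicz inequality, valid when the margin gap exceeds a negative power of $\rho$ (Lemma C.3). Smaller gaps are handled by the energy inequality, a case distinction familiar from asymptotically autonomous systems (Huang and Takáč, 2001).

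**Gradient Alignment.** We use the squared norm of the rescaled gradient as a potential, as Ji and Telgarsky (2020) do.

## Appendix C: Proofs for Section 3

Assumptions 1–3 are in force throughout. For $\iota\in\{0,1\}$, put $\tilde\gamma_\iota=(\alpha-P-\iota)/\rho^M$. An *$\iota$-flow* is an arc, defined on an interval starting at $s$, such that $\alpha(\theta_s)>P(\rho_s)+\iota$ and, almost everywhere,

$$
\dot\theta=\mathcal L(\theta)(h+\xi),\qquad h\in\partial\alpha(\theta),\qquad2\rho\|\xi\|\le\iota.
$$

GF under Assumption 4 is a $0$-flow. We prove Theorems 3.1–3.4 for every $\iota$-flow on $[s,\infty)$, with $\tilde\gamma_\iota$ in place of $\tilde\gamma$. We write $v=h/\rho^{M-1}$, which is bounded when $\rho$ is bounded away from zero.

### C.1 Margin Improvement

**Lemma C.1.** *Along an $\iota$-flow, $\rho$ increases and $\tilde\gamma_\iota$ stays positive. Almost everywhere,*

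$$
h_\parallel\ge M\rho^{M-1}\tilde\gamma_\iota+\frac\iota\rho,\qquad\|\xi\|\le\frac{h_\parallel}2,\qquad\frac{d\tilde\gamma_\iota}{dt}\ge\frac{\mathcal L\|h_\perp\|^2}{2\rho^M}.\tag{8}
$$

*Proof.* Definition 1 and (2) give $m(0)\le\mathsf p_a(0)$, so $\alpha(0)\le P(0)$. Hence $\theta\ne0$ as long as $\alpha>P+\iota$. Work on the initial interval where this inequality holds.

Since $\rho H'\le\kappa$, (2) gives $MP-\rho P'\ge\mathsf p'+MH$. Together with (7), this yields

$$
\Delta:=h_\parallel-P'-M\rho^{M-1}\tilde\gamma_\iota\ge M\iota/\rho.
$$

As $P'\ge0$, the first two bounds in (8) follow, and $\dot\rho=\mathcal L(h_\parallel+\xi_\parallel)>0$. By the chain rule,

$$
\frac{\rho^M}{\mathcal L}\frac{d\tilde\gamma_\iota}{dt}=\langle h_\perp,h_\perp+\xi\rangle+\Delta(h_\parallel+\xi_\parallel)\ge\frac{\|h_\perp\|^2-\|\xi\|^2}2+\frac{\iota^2}{2\rho^2}\ge\frac{\|h_\perp\|^2}2.
$$

Thus $\alpha-P-\iota=\rho^M\tilde\gamma_\iota$ is nondecreasing. It never reaches zero, so the initial interval is the whole domain. ∎

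*Proof of Theorem 3.1.* By Lemma C.1 and (1), $\tilde\gamma_\iota$ is positive, nondecreasing and bounded. Let $\gamma_*$ be its limit. The same facts give $\alpha\asymp\rho^M$ and $\|h\|\asymp\rho^{M-1}$. Therefore

$$
\frac d{dt}e^\alpha=\langle h,h+\xi\rangle\asymp\|h\|^2\asymp\alpha^{2-2/M}.\tag{9}
$$

This first gives $t/C\le e^\alpha\le Ct^2$ for large $t$, so $\alpha\asymp\log t$. Integrating (9) again gives the stated rates. Since $\rho\to\infty$, (4) shows that $\gamma(\theta_t)\to\gamma_*$. ∎

Put $\tau=\log\rho$ and $E=\gamma_*-\tilde\gamma_\iota$. Since $\dot\tau\asymp\mathcal L\rho^{M-2}$, we may use $\tau$ as time. From (7), (8) and $du/d\tau=(h_\perp+\xi_\perp)/(h_\parallel+\xi_\parallel)$, we obtain

$$
\|v_\perp\|^2\le-C\frac{dE}{d\tau},\qquad\Big\|\frac{du}{d\tau}\Big\|\le C(\|v_\perp\|+e^{-\tau}),\qquad v_\parallel\to M\gamma_*.\tag{10}
$$

By (3) and (4), for large $\rho$,

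$$
|E-(\gamma_*-\gamma_{\mathsf H}(u))|\le C\rho^{-1/2}.\tag{11}
$$

### C.2 Spreading the Gibbs Measure

**Lemma C.2.** *Assume (T1), and put $\ell=2k+1$ and $\nu=1/(8\ell)$. There are $c\in(0,1/4)$ and a definable family $(g_\lambda)_{\lambda\in\Lambda}$, with $\Lambda\subset(0,1)^\ell$, such that the following hold.*

1. *Every $g_\lambda$ is near-$M$-homogeneous with $(\mathsf p,\mathsf q)$, and $g_\lambda\ge m$.*
2. *For all sufficiently large $\rho$, all $v\in\rho^{1-M}\partial\alpha(\theta)$ and all unit vectors $w$, the set*

$$
S(\theta,v,w)=\Big\{\lambda\in\Lambda:\ g_\lambda(\theta)\le m(\theta)+\rho^{1/2},\ \ \max_{h'\in\partial g_\lambda(\theta)}\frac{\langle h',w\rangle}{\rho^{M-1}}\ge\langle v,w\rangle-\rho^{-c}\Big\}
$$

*has measure at least $\rho^{-\nu}$.*

*Proof.* After an affine change of variables, $\Omega\subset[1/4,3/4]^k$. Let $\chi\in(0,1]$ be the Hölder exponent of $\varphi$. Extend $\varphi$ to a $\chi$-Hölder function on $\mathbb R^k$ that lies between two positive constants.

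**Step 1: the family.** For $r\in(0,1)$ and $o\in(0,1)^k$, let $K_{r,o}$ be the cube with side $r$ and center $o$. Let $F_{r,o}(\theta,\cdot)$ equal $F(\theta,\cdot)$ on $\Omega\cap K_{r,o}$, and $+\infty$ on the rest of $(0,1)^k$. For $t\in(0,1)^k$, put $\beta_j=e^{1-1/t_j}$. This is a bijection of the cube, with $d\beta=\prod_j\beta_jt_j^{-2}\,dt$. For $\lambda=(r,o,t)$, define

$$
g_\lambda(\theta)=F_{r,o}(\theta,\cdot)^*(\beta).
$$

Apply part 2 of Lemma A.2 to the inequalities (1), which hold uniformly in $\omega$. It follows that the finiteness of $g_\lambda(\theta)$ does not depend on $\theta$, and that each finite $g_\lambda$ satisfies (1). Likewise $g_\lambda\ge m$. Let $\Lambda$ be the set of labels for which $g_\lambda$ is finite. This proves part 1.

**Step 2: a mixture formula.** Fix $\theta$ with $\rho$ large, and fix the number $r_0=\rho^{-\nu/(k+3)}$. For $\omega\in\Omega$, put

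$$
\tilde\varphi(\omega)=\frac1{r_0}\int_{r_0}^{2r_0}r^{-k}\int_{\{o\,:\,\omega\in K_{r,o}\}}\varphi(o)\,do\,dr.
$$

Then $|\tilde\varphi-\varphi|\le Cr_0^\chi\varphi$. Let $\tilde{\mathcal L}$ be the risk formed with $\tilde\varphi$ in place of $\varphi$. Part 3 of Lemma A.2 gives the identity of functions

$$
\tilde{\mathcal L}=\int_\Lambda e^{-g_\lambda}W(\lambda)\,d\lambda,\qquad W(\lambda)=\frac{\mathbf 1_{[r_0,2r_0]}(r)\,\varphi(o)}{r_0r^k}\prod_j\frac{\beta_j}{t_j^2}.
$$

At $\theta$ we have $|\tilde{\mathcal L}/\mathcal L-1|\le Cr_0^\chi$. Near $\theta$, the difference $\mathcal L-\tilde{\mathcal L}$ has Lipschitz constant at most $Cr_0^\chi\mathcal L(\theta)\rho^{M-1}$. The sum rule and (O6) therefore give a measurable selection $v_\lambda\in\rho^{1-M}\partial g_\lambda(\theta)$ with

$$
\Big\|v-\int v_\lambda\,\varpi(\lambda)\,d\lambda\Big\|\le Cr_0^\chi,\qquad\varpi(\lambda):=\frac{e^{-g_\lambda(\theta)}W(\lambda)}{\tilde{\mathcal L}(\theta)}.\tag{12}
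$$

Here $\varpi$ is a probability density.

**Step 3: a bound on $\varpi$.** Call $\lambda$ *bad* if $g_\lambda(\theta)>m(\theta)+\rho^{1/2}$ or $\min_j\beta_j<\rho^{-\kappa-3}$. Assumption 2 gives $e^{-m}/\tilde{\mathcal L}\le C\rho^\kappa$. Since $g_\lambda\ge m$, the bad labels have $\varpi$-mass at most

$$
C\rho^\kappa r_0^{-k}\big(e^{-\sqrt\rho}+k\rho^{-\kappa-3}\big)\le1/\rho.
$$

For every other label, $1/t_j\le C\log\rho$ for all $j$. Part 4 of Lemma A.2 gives $e^{-g_\lambda(\theta)}\prod_j\beta_j\le C\mathcal L(\theta)$. Hence, off the bad set,

$$
\varpi\le Cr_0^{-k-1}(\log\rho)^{2k}.\tag{13}
$$

**Step 4: conclusion.** Under $\varpi$, the random variable $X=\langle v_\lambda,w\rangle$ satisfies $|X|\le C$. Let $p$ be the probability that $X\ge\mathbb EX-r_0$. Then $0\le2Cp-r_0(1-p)$, so $p\ge r_0/(2C+1)$. Removing the bad labels leaves at least half of this mass.

Take $c=\nu\chi/(2k+6)$. By (12), the remaining labels belong to $S(\theta,v,w)$ when $\rho$ is large. By (13), their Lebesgue measure is at least

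$$
r_0^{k+2}\big/\big(C(\log\rho)^{2k}\big)\ge r_0^{k+3}=\rho^{-\nu}.\qquad∎
$$

### C.3 A Kurdyka–Łojasiewicz Inequality

**Lemma C.3.** *Fix $\gamma_*\in\mathbb R$. There are $c\in(0,1/4)$, $\varepsilon_0>0$ and a positive, nonincreasing, integrable function $\psi$ on $(0,\varepsilon_0)$ with the following property. If $\varepsilon=\gamma_*-\gamma_{\mathsf H}(u)$ satisfies $\rho^{-c}\le\varepsilon<\varepsilon_0$, then*

$$
\psi(\varepsilon)\|v_\perp\|\ge1\qquad\text{for all }v\in\rho^{1-M}\partial\alpha(\theta).
$$

*Proof under (T1).* Take $c$ from Lemma C.2. We shrink $\varepsilon_0$ whenever needed, which also forces $\rho$ to be large.

**Step 1: a definable curve.** The function $m=\inf_\Omega F$ is definable, and hence so is $\gamma_{\mathsf H}$. Let $\mathcal A_\varepsilon$ be the set of pairs $(\theta,v)$ such that

- $\gamma_*-\gamma_{\mathsf H}(u)=\varepsilon\ge\rho^{-c}$, and
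- $S(\theta,v,w)$ is $\rho^{-2\nu}$-thick for every unit vector $w$.

By Lemma A.3, this is a definable family. Since $\rho^{-\nu}>\ell\rho^{-2\nu}$, Lemmas C.2 and A.3 show that it contains every pair covered by the statement. If $\mathcal A_\varepsilon$ is empty for all small $\varepsilon$, there is nothing to prove. Otherwise it is nonempty for all small $\varepsilon$.

Let $\varsigma(\varepsilon)=\inf_{\mathcal A_\varepsilon}\|v_\perp\|$. By (O3) and (O4), there is a definable $C^1$ curve $(\theta(\varepsilon),v(\varepsilon))\in\mathcal A_\varepsilon$ with $\|v_\perp\|\le\varsigma+\varepsilon$. Along it, $u'\ne0$, because $\gamma_{\mathsf H}$ is Lipschitz on the sphere and $\gamma_{\mathsf H}(u(\varepsilon))=\gamma_*-\varepsilon$. Also, as $\varepsilon\to0$,

$$
\varepsilon\|u'\|\to0,\qquad(1/\rho)'\to0.\tag{14}
$$

The first limit is (O4). The second limit exists by (O4), and it is zero because $0<1/\rho\le\varepsilon^4$.

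**Step 2: $\langle v,u'\rangle\le-1/2$ for all small $\varepsilon$.** Suppose not. By o-minimality, $\langle v,u'\rangle>-1/2$ on some interval $(0,\varepsilon_0)$. Put

$$
S_\varepsilon=S\big(\theta(\varepsilon),v(\varepsilon),u'/\|u'\|\big),\qquad\Delta_\lambda(\varepsilon)=\frac{g_\lambda(\theta(\varepsilon))}{\rho(\varepsilon)^M}-\gamma_*+\varepsilon.
$$

Lemma A.3 gives $|S_\varepsilon|\ge\rho^{-2\nu\ell}=\rho^{-1/4}$.

Fix $\lambda$. By (O5), for almost every $\varepsilon$ and every $h'\in\partial g_\lambda(\theta(\varepsilon))$,

$$
\frac{d\Delta_\lambda}{d\varepsilon}=1+\frac{\langle h',u'\rangle}{\rho^{M-1}}+\frac{\langle h',\theta\rangle-Mg_\lambda}{\rho^{M+1}}\,\rho'.
$$

By near-homogeneity, the last term is at most $C|(1/\rho)'|$ in absolute value, uniformly in $\lambda$. When $\lambda\in S_\varepsilon$, some $h'$ makes the middle term at least $-1/2-\varepsilon\|u'\|$. Using (14) for the derivative, and $m\le g_\lambda\le m+\rho^{1/2}$ with (3) for the value, we obtain

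$$
\frac{d\Delta_\lambda}{d\varepsilon}\ge\frac14\ \text{ a.e.},\qquad|\Delta_\lambda|\le C\rho^{-1/2}\qquad\text{on }\{\varepsilon<\varepsilon_0:\lambda\in S_\varepsilon\}.\tag{15}
$$

Let $J_R=\{\varepsilon\in(0,\varepsilon_0):R\le\rho(\varepsilon)<2R\}$. By (O2), the set $\{\varepsilon\in J_R:\lambda\in S_\varepsilon\}$ has a number of components bounded independently of $\lambda$ and $R$. By (15), each component has length at most $CR^{-1/2}$. Fubini's theorem gives

$$
(2R)^{-1/4}|J_R|\le\int_{J_R}|S_\varepsilon|\,d\varepsilon\le CR^{-1/2}.
$$

Summing over $R,2R,4R,\dots$ shows that $\{\varepsilon:\rho(\varepsilon)\ge R\}$ has length at most $CR^{-1/4}$. For large $R$ this set contains $(0,R^{-c})$, because $\varepsilon\ge\rho^{-c}$. This contradicts $c<1/4$.

**Step 3: the function $\psi$.** Since $u'\perp u$, Step 2 gives $(\varsigma+\varepsilon)\|u'\|\ge1/2$. By (14), $4\varsigma\|u'\|\ge1$ for small $\varepsilon$. The function $4\|u'\|$ is integrable and monotone near $0$. If it is nonincreasing, take it as $\psi$. Otherwise it is bounded near $0$, and a constant will do.

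*Proof under (T2).* Since $|m-g|=o(\rho^M)$, the homogenization of $g$ is $\gamma_{\mathsf H}$. Apply the first case to a one-point distribution with network $g$. This gives the lemma for $\partial g$, with some $c_1$ and $\psi_1$.

We may increase $b$ so that $b\ge M-2$, while keeping $\delta:=M-1-(a+b)/2$ positive. Let $\rho$ be large and let $h=\nabla\alpha(\theta)$. Bound $m(\theta+\Delta)$ by $\int f_z(\theta+\Delta)\,d\pi_\theta$, and use Taylor's theorem, (7) and Assumption 2. For $\|\Delta\|\le\rho/2$ and some $K\asymp\rho^b$, this gives

$$
g(\theta+\Delta)\le g(\theta)+\langle h,\Delta\rangle+K\|\Delta\|^2+C\rho^a.
$$

We now use a penalization argument of Brøndsted–Rockafellar type. Let $\Delta$ maximize $g(\theta+\Delta)-\langle h,\Delta\rangle-2K\|\Delta\|^2$ on this ball. Comparison with $\Delta=0$ gives $K\|\Delta\|^2\le C\rho^a$. Hence

$$
\|\Delta\|\le C\rho^{1-\delta},\qquad K\|\Delta\|\le C\rho^{M-1-\delta}.
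$$

The maximizer is interior, so $h+4K\Delta\in\partial g(\theta+\Delta)$. Passing from $(\theta,h)$ to this new pair changes each of $u$, $\varepsilon$ and $v_\perp$ by at most $C\rho^{-\delta}$.

Choose $0<c<\min\{c_1,\delta/2\}$. If $\rho^{-c}\le\varepsilon$, then $\rho^{-\delta}\le\varepsilon^2$. For small $\varepsilon$, the new gap lies in $[\varepsilon/2,2\varepsilon]$, and the inequality for $g$ applies. Thus

$$
\psi_1(\varepsilon/2)\,(\|v_\perp\|+C\varepsilon^2)\ge1.
$$

Since $\psi_1$ is nonincreasing and integrable, $\varepsilon\psi_1(\varepsilon/2)\to0$. So $\psi(\varepsilon)=2\psi_1(\varepsilon/2)$ works. ∎

### C.4 Directional Convergence

*Proof of Theorem 3.2.* By (10), it suffices to show that $\int\|v_\perp\|\,d\tau<\infty$. If $E$ reaches zero, then $v_\perp=0$ almost everywhere afterwards. Assume therefore that $E>0$, and let $\tau$ be large.

If $E\ge2\rho^{-c}$, then (11) gives $\rho^{-c}\le E/2\le\gamma_*-\gamma_{\mathsf H}(u)<\varepsilon_0$. Lemma C.3 yields $\|v_\perp\|\le\psi(E/2)\|v_\perp\|^2$.

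If $E<2\rho^{-c}$, we use $\|v_\perp\|\le E^{1/2}+E^{-1/2}\|v_\perp\|^2$.

In both cases, (10) gives

$$
\|v_\perp\|\le2e^{-c\tau/2}-C\big(\psi(E/2)+E^{-1/2}\big)\frac{dE}{d\tau}.
$$

The right side has finite integral, because $E$ is nonincreasing and the bracket is an integrable function of $E$ near $0$. Finally, (11) gives $\gamma_{\mathsf H}(u_*)=\gamma_*$. ∎

### C.5 KKT Convergence

*Proof of Theorem 3.3.* Feasibility follows from $\gamma_{\mathsf H}(u_*)=\gamma_*$. By (10), $\int\|v_\perp\|^2d\tau<\infty$. Hence there are times $t_j\to\infty$ at which $v\to M\gamma_*u_*$.

At $\theta=\theta_{t_j}$, let $V_j$ be the union of the sets $\rho^{1-M}\partial f_z(\theta)$ over all $z$ with $f_z(\theta)\le m(\theta)+\rho^{1/2}$. The other points $z$ have $\pi_\theta$-mass at most $e^{H(\rho)-\sqrt\rho}$, which tends to zero. By Lemma A.1, the distance from $v$ to $\operatorname{conv}V_j$ tends to zero.

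Let $V$ be the set of all subsequential limits of points chosen from the sets $V_j$. These sets are uniformly bounded, so $V$ is compact and $\sup_{w\in V_j}\operatorname{dist}(w,V)\to0$. Therefore $M\gamma_*u_*\in\operatorname{conv}V$.

By compactness of $\mathcal Z$, (3) and the continuity of $f_{\mathsf H}$, each point of $V$ lies in $\partial_{\mathsf H}f_z(u_*)$ for some $z$ with $f_{\mathsf H,z}(u_*)=\gamma_*$. Apply Carathéodory's theorem, and rescale using $\partial_{\mathsf H}f_z(r\theta)=r^{M-1}\partial_{\mathsf H}f_z(\theta)$. ∎

### C.6 Gradient Alignment

*Proof of Theorem 3.4.* We first show that $v_\perp\to0$.

**Case (a).** Differentiating under the integral gives

$$
\nabla^2\alpha=\int\nabla^2f_z\,d\pi_\theta-\operatorname{Cov}_{\pi_\theta}(\nabla f_z).
$$

Thus $\nabla^2\alpha\preceq C\rho^{M-2}I$ and $\|\nabla^2\alpha\|\le C\rho^{2M-2}$. Put $J=\|v\|^2$. Since $\rho$ increases and $\|\xi\|\le1/(2\rho)$,

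$$
\dot J\le2\mathcal L\rho^{2-2M}\langle h,\nabla^2\alpha\,(h+\xi)\rangle\le C\mathcal L\rho^{M-2}.
$$

So $dJ/d\tau\le C$. For every $\delta>0$, it follows that $J(\tau)\le C\delta+\delta^{-1}\int_{\tau-\delta}^\tau J$. By (10), this average tends to $M^2\gamma_*^2$. Letting $\delta\to0$ gives $\limsup J\le M^2\gamma_*^2=\lim v_\parallel^2$, so $v_\perp\to0$.

**Case (b).** Let $\pi_i$ be the Gibbs weights of the points $z_i$. Put $g_i=\nabla f_{\mathsf H,z_i}(u_*)$ and $w=\sum_i\pi_ig_i$. By Theorem 3.2 and Assumption 5, $\nabla f_{z_i}/\rho^{M-1}\to g_i$, so $v-w\to0$. From $\dot\pi_i=\pi_i\langle h-\nabla f_{z_i},\dot\theta\rangle$, we obtain

$$
\frac d{dt}\|w\|^2=-2\mathcal L\rho^{2M-2}\big(U(\pi)+o(1)\big),\qquad U(\pi)=\sum_i\pi_i\langle g_i-w,w\rangle^2.
$$

If $U(\pi)=0$, then $w$ is the point of least norm in the affine hull of $\{g_i:\pi_i>0\}$. Hence $\|w\|^2$ takes only finitely many values on $\{U=0\}$.

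Let $I$ be a compact interval that avoids these values. By compactness of the simplex, $U$ has a positive lower bound where $\|w\|^2\in I$. So $\|w\|^2$ cannot cross $I$ upwards at late times. This forces its lower and upper limits to agree, and thus $\|v\|$ converges. The times $t_j$ of Appendix C.5 identify the limit as $M\gamma_*$, so $v_\perp\to0$.

In both cases, $v\to M\gamma_*u_*$, which proves alignment. Since $\alpha\sim\gamma_*\rho^M$, (9) sharpens to $\frac d{dt}e^\alpha\sim M^2\gamma_*^{2/M}\alpha^{2-2/M}$. Theorem 3.1 gives $\alpha\sim\log t$, and integration gives the stated rate. ∎

## Appendix D: Proofs for Section 4

*Proof of Proposition 4.1.* For part 1, we may take $C\ge1$. Consider the ball of radius $r=1/(C(1+\rho)^M)$ around a minimizer of $z\mapsto f_z(\theta)$. On this ball $f_z\le m+1$, so $\mathcal L\ge c_0r^{d_0}e^{-m-1}$.

For part 2, the set $\mathcal Z$ is the closure of $T(\Omega)$, so it is semialgebraic. Let $\varrho(r)$ be the infimum, over $z\in\mathcal Z$, of the inradius of $T^{-1}(B(z,r))$. This function is semialgebraic and nondecreasing.

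It is also positive. To see this, cover $\mathcal Z$ by finitely many balls of radius $r/2$ centered in $\mathcal Z$. Their preimages are semialgebraic sets of positive measure, so they have interior points. Every $B(z,r)$ contains one of these balls. A positive nondecreasing semialgebraic function on $(0,1]$ is bounded below by a positive multiple of a power of $r$. Since $\varphi$ is bounded below, $\mu$ is regular.

For part 3, let $\mu_n$ be the empirical measure. Balls have finite VC dimension, so $\mathbb E\sup_B|\mu_n(B)-\mu(B)|\le C/\sqrt n$ (Vershynin, 2018, Theorem 8.3.23). By Markov's inequality, with probability at least $1-\delta$ the supremum is at most $C/(\delta\sqrt n)$. A ball centered at a sample point has $\mu_n(B)\ge1/n$. Therefore

$$
c_0r^{d_0}\le\mu(B)\le(1+C/\delta)\sqrt{\mu_n(B)}.\qquad∎
$$

*Proof of Corollary 4.2.* For all five activations, $\sigma'(t)$ and $t\sigma'(t)-\sigma(t)$ are bounded, where any subgradient is used at a kink. All five are definable in the Pfaffian closure of the real field (Speissegger, 1999).

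Put $R=1+\rho$ and $s^l=W_lx^{l-1}+b_l$, so that $s^L=f$. By induction, $s^l$ and $x^l$ have norm $O(R^l)$. Their local Lipschitz constants are $O(R^{l-1})$ in $\theta$ and $O(R^l)$ in $x$.

Let $\mathcal E=\rho\,\partial_\rho$ denote differentiation along rays. Almost everywhere on each ray,

$$
\begin{aligned}
\mathcal Es^l-ls^l&=W_l\big(\mathcal Ex^{l-1}-(l-1)x^{l-1}\big)-(l-1)b_l,\\
\mathcal Ex^l-lx^l&=\sigma'(s^l)(\mathcal Es^l-ls^l)+l\big(s^l\sigma'(s^l)-\sigma(s^l)\big)+S_l(\mathcal Ex^{l-1}-lx^{l-1}).
\end{aligned}
$$

By induction, both expressions are $O(R^{l-1})$. This gives (1), and hence Assumption 1. Proposition 4.1 gives Assumption 2, and (T1) holds in case 1.

For the smooth activations, $\sigma''$ is bounded. Induction gives $\|\nabla^2x^l\|=O(R^{2l-2})$ and, for $l\ge2$, $\|\nabla^2s^l\|=O(R^{2l-3})$. In case 2 the function $m$ is definable, so (T2) holds with $g=m$, $a=1/2$ and $b=2L-3$. ∎

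*Proof of Example 4.3.* The density is Lipschitz and bounded below, so (T1) and Proposition 4.1 apply. Let $Z$ be the normalizing constant. As $\theta\to\infty$,

$$
Ze^\theta\mathcal L(\theta)-\frac2\theta=\operatorname{Im}\big(\Gamma(2+i)\,\theta^{-2-i}\big)+O(e^{-\theta}).
$$

The right side changes sign infinitely often, which is impossible for a definable function. ∎

*Proof of Example 4.4.* Let $s_j=4^{-j}$ for $j\ge1$. Let $z_j$ have label $1$ and input $(1+2s_j,1+s_j)$ for even $j$, with the coordinates exchanged for odd $j$. Take $\mu$ proportional to $\sum_jw_j\delta_{z_j}$, with positive weights chosen below. Then $m=\rho^2$, so Assumption 1 and (T2) hold with $M=2$, $g=m$, $a=1$ and $b=0$.

For $i<j$ we have $f_{z_i}-f_{z_j}\ge2s_j\rho^2$. Given $w_1,\dots,w_j$, we can therefore choose $A_j\ge j$ such that

$$
\sum_{i<j}w_ie^{-f_{z_i}}\le\tfrac14s_jw_je^{-f_{z_j}}\qquad\text{whenever }\rho\ge A_j.
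$$

Choose $B_j$ with $\frac12s_j\log(B_j/A_j)\ge j+\log A_j$. Require $w_i\le2^{-i-2}s_jw_je^{-2B_j^2}$ for all $i>j$. Each weight is subject to only finitely many constraints, so this is possible. These choices give $\pi_\theta(\{z_j\})\ge1-s_j/2$ whenever $A_j\le\rho\le B_j$.

Along GF, $\frac d{dt}\log\rho\in[2\mathcal L,3\mathcal L]$, so $\rho\to\infty$. The quantity $X=\log|\theta_1/\theta_2|$ satisfies $\dot X=2\mathcal L\int(x_1-x_2)\,d\pi_\theta$. Thus $|dX/d\log\rho|\le1$ always, and $(-1)^jdX/d\log\rho\ge s_j/2$ for $A_j\le\rho\le B_j$. At $\rho=B_j$ we obtain $(-1)^jX\ge j-O(1)$. The direction therefore accumulates at both coordinate axes. ∎

## Appendix E: Proofs for Section 5

We group the steps into blocks and show that the polygon through the block endpoints is a $1$-flow.

*Proof of Theorem 5.1.* **Step 1: local bounds.** By Assumptions 1 and 2 and the Hessian bound, there is a large $C_1\ge2$ such that $\Pi=C_1(1+\rho)^{C_1}$ has the following property. For every $\theta$, on the ball of radius $1/\Pi$ around $\theta$,

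$$
\tfrac12\mathcal L(\theta)\le\mathcal L\le2\mathcal L(\theta),\qquad e^{-f_z}\|\nabla f_z\|\le\Pi\mathcal L(\theta)\ \ (z\in\mathcal Z),\qquad\|\nabla^2\mathcal L\|\le\Pi\mathcal L(\theta).\tag{16}
$$

Indeed, each $f_z$ changes by at most $1/2$ on this ball, and $e^{-f_z(\theta)}\le e^{H(\rho)}\mathcal L(\theta)$.

Assumption 2 remains true with the larger constants $n_0(1+\eta)C_1^{16}$ and $\kappa+16C_1$. Form $P$ and $\tilde\gamma_1$ with these constants. For a suitable $B$ independent of $\eta$, (6) implies $\tilde\gamma_1(\theta_s)>0$. Wherever $\tilde\gamma_1>0$,

$$
Y:=\frac1{\eta\mathcal L(\theta)}\ge\Pi^{16}.\tag{17}
$$

**Step 2: one block.** Start a block at an iterate $\theta$ with $\tilde\gamma_1(\theta)>0$, and evaluate $Y$ and $\Pi$ there. Let the block have $N=1$ step for GD and $N=\lceil Y^{1/2}\rceil$ steps for SGD. By (16), (17) and induction on the steps, all its iterates lie within $N\Pi/Y\le2\Pi^{-7}$ of $\theta$. In particular, (16) applies throughout the block.

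Put $\zeta=N^{-1}\sum_t(G_t+\nabla\mathcal L(\theta_t))$, where the sum runs over the block. Call the block *good* if $\|\zeta\|\le\mathcal L(\theta)/(8\Pi)$. Every GD block is good.

For SGD, the summands are martingale differences of norm at most $2\Pi\mathcal L(\theta)$. Apply Azuma's inequality in each coordinate. The conditional probability that the block is not good is at most

$$
2D\exp\Big(-\frac N{512D\Pi^4}\Big)\le2D\exp\Big(-\frac{Y^{1/4}}{512D}\Big)\le Y^{-2},\tag{18}
$$

provided $C_1$ was chosen large enough in terms of $D$.

Join the endpoints of the block by a segment $\bar\theta$, traversed at constant speed in time $\eta N$. Its velocity is $N^{-1}\sum_tG_t$. On a good block, (16) gives

$$
\|\dot{\bar\theta}+\nabla\mathcal L(\bar\theta)\|\le\mathcal L(\theta)\Big(\frac1{8\Pi}+\frac4{\Pi^6}\Big)\le\frac{\mathcal L(\bar\theta)}{2\Pi}.
$$

Since $\|\bar\theta\|\le\Pi$, the segment is a $1$-flow. By Lemma C.1, $\tilde\gamma_1$ is positive at its endpoint, so the next block can start there.

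**Step 3: all blocks are good.** On a good block, (8) gives $\frac d{dt}e^\alpha\ge\|h\|^2/2\ge1/(2\Pi^2)$. For SGD, $Y$ therefore increases over the block by at least $N/(2\Pi^2)\ge1$. Let $Y_0=1/(\eta\mathcal L(\theta_s))$. By (18), the probability that some block is not good is at most

$$
\sum_{j\ge0}(Y_0+j)^{-2}\le2/Y_0=2\eta\mathcal L(\theta_s).
$$

**Step 4: transfer to the iterates.** If all blocks are good, the polygon $\bar\theta$ is a $1$-flow on $[\eta s,\infty)$, and Appendix C applies to it. This proves every claim for GD. It also proves positivity, monotonicity and finite length along the SGD block endpoints.

Inside a block, $\|\theta_t-\bar\theta(\eta t)\|\le4\Pi^{-7}$, and $\Pi\to\infty$. Hence the directions and normalized margins of the iterates have the same limits as those of the polygon. By (16), the two risks have ratio tending to one, and the two gradients differ by $o(\mathcal L)$. By (8), $\|\nabla\mathcal L(\bar\theta)\|\ge\mathcal L(\bar\theta)/C$. The rates and the alignment therefore hold along the full sequence. ∎
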